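# Killed Random Walks for Delay Tails with Regularly Varying Densities: Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The tail $u(b)$ of the delay in a stable G/G/1 queue is the probability that a random walk with negative drift ever exceeds $b$. For regularly varying input, path-sampling reaches relative error $\varepsilon$ at a cost of order $b^2\varepsilon^{-2}$. Later importance samplers reduce this to $b\varepsilon^{-2}$ when the tail index exceeds $3/2$. We remove the dependence on $b$ and improve the exponent of $\varepsilon$.

Suppose that the increments have a finite absolute moment of some order above one, and a bounded, regularly varying density on the positive half-line. Charge one unit for each operation on real numbers and each evaluation of their distribution function, density or quantile function. Then relative root mean square error $\varepsilon$ is attainable at cost $O(\varepsilon^{-2/3}\log^4(1/\varepsilon))$, uniformly in $b\ge0$. A deterministic version costs $O(\varepsilon^{-1}\log^4(1/\varepsilon))$. Both exponents are optimal in the worst case, at every $b$. For fixed $b$ they remain optimal when the integrated tail can also be evaluated.

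## 1 Introduction

Let $S=(S_k:k\ge0)$ be a random walk with $S_0=0$, whose increments are distributed as $X$, with distribution function $F=1-\bar F$ and mean $-\mu<0$. Put $M=\sup_kS_k$ and $\tau=\inf\{k:S_k>b\}$. The problem is to compute

$$u(b)=P(M>b)=P(\tau<\infty),\qquad b\ge0,$$

with relative error $\varepsilon$. When $X$ is a service time minus an interarrival time, $u$ is the tail of the stationary delay.

Blanchet and Glynn (2008) constructed a strongly efficient, state-dependent importance sampler for $u(b)$ from the integrated tail $\bar F_I(x)=\int_x^\infty\bar F(y)\,dy$. Each of its transitions involves an unknown normalizing constant. Blanchet and Liu (2007) estimated these constants by path-sampling. For deterministic arrivals and a regularly varying service density, they argued that $O(b^2m)$ variates bring the variance of the resulting logarithmic error down to $O(1/m)$. This amounts to a cost of order $b^2\varepsilon^{-2}$.

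Later samplers avoid the normalizing constants. Those of Blanchet and Liu (2012) and of Murthy, Juneja and Blanchet (2014) cost $O(b\varepsilon^{-2})$ when the tail index exceeds $3/2$, and the bounds for smaller indices involve a larger power of $1/\varepsilon$. For Poisson arrivals, the Pollaczek–Khinchine formula allows the factor $b$ to be dropped (Asmussen and Kroese (2006)). All these methods average independent replications, so at a fixed level their cost grows at least like $\varepsilon^{-2}$.

There are also numerical methods based on the fast Fourier transform (Grübel (1991)), on transform inversion (Abate, Choudhury and Whitt (1994)) and on quasi-Monte Carlo (Preischl, Thonhauser and Tichy (2017)). We know of no bound on the work they need for a given relative error uniformly in $b$. For a sum of finitely many integer variables, Li and Shi (2014) guarantee relative error $\varepsilon$ deterministically, at a cost quadratic in $1/\varepsilon$.

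Under the assumptions and cost model of Section 2, we obtain the following bounds, uniformly in $b\ge0$.

| Algorithms | Cost attained (Theorem 1) | Worst-case lower bound (Theorem 2) |
|---|---|---|
| Deterministic | $\varepsilon^{-1}\log^4(1/\varepsilon)$ | $\varepsilon^{-1}$ |
| Randomized | $\varepsilon^{-2/3}\log^4(1/\varepsilon)$ | $\varepsilon^{-2/3}$ |

The upper bounds count all operations, including preprocessing. They hold for every tail index above one and require neither $\mu$ nor $\bar F_I$ as input. Relative to the model of Blanchet and Liu (2007), the only additional condition on the law is that its density be bounded on $(0,\infty)$. This condition is unnecessary once $b$ exceeds a constant multiple of $\log(1/\varepsilon)$. Like the path-sampling estimator, ours is biased, and its bias is included in the error. We do not treat lognormal or Weibull tails.

The method has three parts. First, we express $u(b)$ through a signed random walk that is killed after a number of steps with geometric tails, whatever the value of $b$. Second, we round this walk to a lattice and compute its crossing probability by fast convolution, with relative error $O(1/n)$ at a cost nearly linear in $n$. Third, we estimate the rounding error by sampling only paths that cross $b$ by a narrow margin. Each such sample has relative size $O(1/n)$ in mean square, so $n$ of them leave an error $O(n^{-3/2})$.

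Several ingredients are borrowed. The identity behind the killing is a form of the level-crossing balance of queueing theory (Brill and Posner (1977)), and we combine it with a splitting of $F$ in the spirit of Nummelin (1978). Correcting a deterministic solution by Monte Carlo is the approach of Heinrich and Mathé (1993) to Fredholm equations on a cube. Our quadrature step follows Novak (1992), who obtained the rate $n^{-3/2}$ for monotone integrands. The correction singles out the largest increment, as in Asmussen and Kroese (2006), and samples from a union of events, as in Karp and Luby (1983). The lower bounds use the hidden perturbations of Bakhvalov (1959).

Section 2 gives the assumptions and two examples. Section 3 constructs the killed walk, and Section 4 turns it into an algorithm. Section 5 bounds its error and cost. Section 6 proves the lower bounds.

## 2 Assumptions and Examples

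Fix $\alpha>1$ and $A\ge2$. We always assume the following.

**(A1)** $\mu\ge1/A$, and $F(-x)\le Ax^{-\alpha}$ for $x>0$.

**(A2)** $\bar F(y)\le A\left(\frac{1+x}{1+y}\right)^\alpha\bar F(x)$ for $0\le x\le y$.

**(A3)** On $(A,\infty)$, $F$ has a density $f$ with $(1+x)^{-A}\le f(x)\le A\bar F(x)/(1+x)$.

A fourth condition is needed only at low levels $b$.

**(A4)** On $(0,A]$, $F$ has a density $f\le A$.

We put $x_*=0$ when (A4) is assumed, and $x_*=A$ otherwise. No smoothness is required on $(-\infty,0]$.

**Example 1 (Blanchet and Liu (2007))** Let $X=V-W$, where $W>EV$ is a constant and $V>0$ has a density $f_V$ that is regularly varying with index $-1-\alpha_0$, $\alpha_0>1$. By Karamata's theorem and Potter's bounds, (A1)–(A3) hold for any $\alpha\in(1,\alpha_0)$ and large $A$. So does (A4) if $f_V$ is bounded on $(W,\infty)$.

**Example 2 (General arrivals)** Now let $W\ge0$ be random and independent of $V$, with $EW>EV$ and $EW^\alpha<\infty$ for some $\alpha\in(1,\alpha_0)$. Dominated convergence gives $f(x)=Ef_V(x+W)\sim f_V(x)$. Thus (A1)–(A3) hold again, and (A4) holds if $f_V$ is bounded.

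An algorithm is given $\alpha,A,b,\varepsilon$. It learns about the law of $X$ through *queries*, each of which returns a value of $F$, $f$ or $F^{-1}$. In particular, it can generate a copy of $X$ with one query. We charge one unit for a query, a uniform variate, a table look-up, or an exact operation on real numbers (arithmetic, comparison, integer part, elementary function).

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $A$ and may change between occurrences. We write

$$B=1+b,\qquad g(x)=(1+x)\bar F(x).$$

The lower bound in (A3) gives $\bar F(x)\ge c(1+x)^{-A}$ for $x\ge0$. Combining this with the bound on the hazard rate in (A3), we obtain, for $0\le x\le y$,

$$\bar F(x)\le C\Big(\frac{1+y}{1+x}\Big)^A\bar F(y),\qquad g(x)\le C\Big(\frac{1+y}{1+x}\Big)^Ag(y).\tag{1}$$

In the other direction, (A2) gives

$$g(y)\le A\Big(\frac{1+x}{1+y}\Big)^{\alpha-1}g(x),\qquad \bar F_I(x)\le Cg(x).\tag{2}$$

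We shall measure errors against $g(b)$. This is justified by the following uniform version of a standard bound.

**Lemma 1** *For all $b\ge0$, $u(b)\ge cg(b)$.*

**Proof.** Since $g\le A$, we may assume $u(b)\le1/2$. Put $K=4EX^-$, which is at most $C$. For $0\le k\le b$, Markov's inequality gives $P(S_k<-KB)\le1/4$. Hence $P(\tau>k,\,S_k\ge-KB)\ge1/4$, and

$$P(\tau=k+1)\ge\bar F(b+KB)/4\ge c\bar F(b)$$

by (1). There are at least $B/2$ such integers $k$. ■

## 3 A Level-crossing Identity and the Killed Walk

Set $u(y)=1$ for $y<0$ and $u(\infty)=0$. Then $u(y)=Eu(y-X)$ for $y\ge0$. Define

$$\varphi(z)=\bar F(z)\quad(z\ge0),\qquad\varphi(z)=-F(z)\quad(z<0),$$

so that $\int\varphi=-\mu$.

**Lemma 2** *For $y\ge0$, $\int u(y-z)\varphi(z)\,dz=0$.*

**Proof.** Integrating $Eu(x-X)-u(x)=0$ over $x\in[y,y']$ gives

$$E\int_{y-X}^yu(x)\,dx=E\int_{y'-X}^{y'}u(x)\,dx,$$

with oriented integrals. The right side tends to zero as $y'\to\infty$, by dominated convergence. The left side equals $E\int_0^Xu(y-z)\,dz$, which is the stated integral by Fubini's theorem. ■

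Thus, away from the barrier, we may add a shifted multiple of $\varphi$ to the increment law without disturbing the equation for $u$. Doing so lowers the total mass, and we interpret the missing mass as killing.

Choose $t\ge1$ with $At^{1-\alpha}/(\alpha-1)\le1/(4A)$, so that $\int_{-\infty}^{-t}|\varphi|\le1/(4A)$. Put

$$s=A+t,\qquad\kappa=(1+s)^{-A},\qquad a=\frac1{4A},\qquad r=\lceil s/a\rceil.$$

Then $f\ge\kappa$ on $(A,s)$. Also $1/A\le EX^-\le a+tF(-a)+1/(4A)$, whence $F(-a)\ge1/(2At)$.

The integrals of $\varphi$ are not available to the algorithm, so we allow an integrable approximation $\psi$. Write

$$e(y)=\int_y^\infty(\psi-\varphi),\qquad\eta=\sup_y|e(y)|+\frac1{g(b)}\sup_{y\ge b/4}|e(y)|.$$

By (1), we can fix $C_0\ge1$ with $\bar F(x)\le C_0\bar F(2x+1)$ for $x\ge0$. Call $\psi$ *admissible* if

$$-1\le\psi\le0\ \text{ on }(-\infty,0),\qquad0\le\psi\le C_0\bar F\ \text{ on }[0,\infty),\qquad\sup|e|\le\frac1{20A}.$$

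The function $\varphi$ itself is admissible. For admissible $\psi$, define

$$Q^+(dx)=F(dx)+\kappa\psi(x-s)\mathbf 1(x>A)\,dx,\qquad Q^-(dx)=\kappa|\psi(x-s)|\mathbf 1(x\le A)\,dx.$$

Both measures are non-negative, and $(Q^+-Q^-)(dx)=F(dx)+\kappa\psi(x-s)\,dx$. Their combined mass is

$$1+\kappa\int\psi+2\kappa\int_{-\infty}^{-t}|\psi|\le1+\kappa\Big(-\frac1A+\frac1{2A}+5\sup|e|\Big)\le1-\frac\kappa{4A}.\tag{3}$$

The *killed walk* has increments $\xi_k$, signs $\sigma_k$ and phases $J_k\in\{0,\dots,r\}$, with $J_0=0$. Step $k$ is made as follows.

- If $J_{k-1}<r$, draw $\xi_k$ from $F$ and put $\sigma_k=1$. Set $J_k=J_{k-1}+1$ if $\xi_k\le-a$, and $J_k=0$ otherwise.
- If $J_{k-1}=r$, take $\xi_k\in dx$ and $\sigma_k=\pm1$ with probability $Q^\pm(dx)$, and set $J_k=0$. With the remaining probability, kill the walk.

Let $\zeta$ be the step at which killing occurs. For $k\ge\zeta$, put $\xi_k=-\infty$, $\sigma_k=1$ and $J_k=0$. Define

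$$Y_k=b-\xi_1-\dots-\xi_k,\qquad D_k=\sigma_1\cdots\sigma_k,\qquad T=\inf\{k:Y_k<0\}.$$

Finally, let $\Pi=D_T$ if $T<\infty$, and $\Pi=0$ otherwise.

**Lemma 3** *There is $\theta=\theta(\alpha,A)\in(0,1)$ such that the following hold for every admissible $\psi$.*

*(a) From any initial phase, $P(\zeta>k)\le C\theta^k$. Moreover, for $j\ge1$ and $x\ge0$,*

$$P\Big(\zeta>j,\ \max_{k\le j}\xi_k>x/j\Big)\le Cj^{A+1}\theta^jg(x).\tag{4}$$

*(b) For all $b\ge0$, $u(b)\le Cg(b)$ and $|E\Pi-u(b)|\le C\eta g(b)$.*

**Proof.** (a) By (3), from any phase the walk is killed within $r+1$ steps with probability at least $F(-a)^r\kappa/(4A)\ge c$. This gives the first bound.

Admissibility, (1) and $\bar F(s)\ge c$ imply

$$\kappa|\psi(x-s)|\le C\bar F(x),\qquad x\ge0.\tag{5}$$

By (2), an increment therefore exceeds $x\ge0$ with probability at most $Cg(x)$, whatever the past. For $i\le j$, the Markov property gives

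$$P(\zeta>j,\ \xi_i>x/j)\le C\theta^{i-1}g(x/j)\theta^{j-i}.$$

Now sum over $i$ and use $g(x/j)\le Cj^Ag(x)$, which follows from (1).

(b) The process $D_{k\wedge T}\,u(Y_{k\wedge T})$ is bounded, starts at $u(b)$, and equals $\Pi$ from time $T\wedge\zeta$ on. Consider a time $k<T\wedge\zeta$. If $J_k<r$, the next increment of this process has conditional mean zero. If $J_k=r$, the last $r$ steps were all at most $-a$, so $Y_k\ge Y_{k-r}+ra\ge s$. By Lemma 2, the conditional mean is then

$$\kappa D_k\int u(Y_k-s-z)(\psi-\varphi)(z)\,dz.$$

Take $M$ independent of the killed walk. Since $\int u(y-z)(\psi-\varphi)(z)\,dz=Ee(y-M)$ and $E\zeta<\infty$, we obtain

$$E\Pi-u(b)=\kappa\sum_{k\ge1}E\big[D_k\,e(Y_k-s-M);\ J_k=r,\ k<T\wedge\zeta\big].\tag{6}$$

The event $\{T=j\}$ is contained in the event in (4) with $x=b$, so

$$P(T=j)\le Cj^{A+1}\theta^jg(b).\tag{7}$$

For $\psi=\varphi$, (6) says that $u(b)=E\Pi$. Summing (7) then gives $u(b)\le Cg(b)$.

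Return to a general $\psi$. If $b<4s$, then $g(b)\ge c$, and the right side of (6) is at most $\eta E\zeta\le C\eta g(b)$ in absolute value. If $b\ge4s$, use

$$|e(y)|\le\eta g(b)+\eta\mathbf 1(y<b/4).$$

The inequality $Y_k-s-M<b/4$ forces $\xi_1+\dots+\xi_k>b/4$ or $M>b/4$. By part (a), the bound $u\le Cg$ and (1), the $k$th term of (6) is at most $C\eta k^{A+1}\theta^kg(b)$ in absolute value. Summation completes the proof. ■

## 4 The Killed Walk in Action

Let $n$ be an integer larger than a suitable constant. Put $L=\lceil2\log_2n/(\alpha-1)\rceil$, and choose $N=O(\log n)$ so that $\sum_{j>N}j^{A+1}\theta^j\le n^{-2}$.

**Step 1: constructing $\psi$.** Divide the line into positive and negative blocks, indexed by $j\ge0$, and give each block a weight $w$:

$$[2^j-1,\,2^{j+1}-1)\ \text{ has }\ w=g(2^j-1),\qquad[1-2^{j+1},\,1-2^j)\ \text{ has }\ w=2^jF(1-2^j).$$

Let $j_b$ be the index of the positive block containing $b/4$. Keep the blocks of either sign with $j\le L$, and the positive blocks with $j_b\le j\le j_b+L$. Put $\psi=0$ on all other blocks.

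Starting from each kept block, bisect a cell $[x,x')$ whenever

$$(x'-x)(F(x')-F(x))>w/n^2.$$

On each final cell, let $\psi$ equal the value of $\varphi$ at one point. The deterministic algorithm uses the left endpoint. The randomized algorithm uses a uniform point, chosen independently in each cell.

Lemma 4 below shows that $\psi$ is admissible. In Steps 2 and 3, expectations are conditional on $\psi$.

**Step 2: the lattice walk.** The *level* of an increment $x$ is the least integer $\ell\ge0$ with $x>-2^\ell B$. The level of $-\infty$ is infinite. Let $\Lambda_k$ be the largest level among $\xi_1,\dots,\xi_k$, with $\Lambda_0=0$.

Put $h_\ell=2^\ell B/n$, and let $[x]_\ell$ be the least multiple of $h_\ell$ strictly greater than $x$. As long as $\Lambda_k\le L$, define

$$\tilde Y_0=b,\qquad\tilde Y_k=[\tilde Y_{k-1}]_{\Lambda_k}+[-\xi_k]_{\Lambda_k}.$$

The mesh thus becomes coarser after a large downward jump. Since $\Lambda_k$ is non-decreasing,

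$$Y_k\le\tilde Y_k\le Y_k+2kh_{\Lambda_k}.\tag{8}$$

Let $\tilde T$ be the first time at which $\tilde Y_k$ is defined and negative, and set

$$\Pi'=\Pi\,\mathbf 1(T\le N,\ \Lambda_T\le L),\qquad\tilde\Pi=D_{\tilde T}\,\mathbf 1(\tilde T\le N).$$

The number $E\tilde\Pi$ is computed exactly, as described in Lemma 5. It is the output of the deterministic algorithm.

**Step 3: correcting for narrow crossings.** If either $\Pi'$ or $\tilde\Pi$ is non-zero, then $T\le N$ and $\Lambda_T\le L$. If in addition $\tilde Y_T<0$, the two are equal. Hence, by (8),

$$\Pi'\ne\tilde\Pi\quad\Longrightarrow\quad T\le N,\quad\Lambda_T\le L,\quad-2Th_{\Lambda_T}\le Y_T<0.\tag{9}$$

For $1\le i\le j\le N$, let $E_{ij}$ be the event that $T=j$ and that $i$ is the first index at which $\max_{k\le j}\xi_k$ is attained. Put

$$\Phi_{ij}=(\Pi'-\tilde\Pi)\,\mathbf 1(E_{ij})\,\mathbf 1(\xi_i>x_*).$$

This is a function of $(\xi_k,\sigma_k)_{k\le N}$. Generate a variable $Z$ as follows.

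1. Draw $(i,j)$ with probability $\pi_{ij}$ proportional to $j^{-3}$. Note that $\pi_{ij}\ge j^{-3}/2$.
2. Simulate $N$ steps of the killed walk, but leave $\xi_i$ blank and set $\sigma_i=1$, $J_i=0$. Let $R$ be the sum, and $\ell$ the largest level, of the $\xi_k$ with $k\le j$ and $k\ne i$. Both are zero if $j=1$. If $\ell>L$, return $Z=0$.
3. Draw $\xi_i$ uniformly from $(b-R,\ b-R+2jh_\ell]$ and evaluate $\Phi_{ij}$ on the completed sequence. If it vanishes, return $Z=0$. Otherwise return

$$Z=\frac{2jh_\ell}{\pi_{ij}}\,q(\xi_i)\,\Phi_{ij},\qquad q(x)=f(x)+\kappa\psi(x-s)\mathbf 1(J_{i-1}=r).$$

The randomized algorithm generates copies $Z_1,\dots,Z_n$, independent given $\psi$, and outputs

$$\hat u=E\tilde\Pi+\frac1n\sum_{k=1}^nZ_k.\tag{10}$$

It remains to explain how to simulate a step from phase $r$. Draw $X$ from $F$ and accept it with sign $+1$, except that a value in $(A,s)$ is rejected with probability $\kappa|\psi(X-s)|/f(X)$. After a rejection, choose among three alternatives in proportion to their masses: the density $\kappa\psi(x-s)\mathbf 1(x\ge s)$ with sign $+1$, the measure $Q^-$ with sign $-1$, and killing. These masses add up to the rejection probability, so the procedure is exact. The two densities involved are piecewise constant.

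## 5 Quantifying the Error and the Cost

**Theorem 1** *Assume (A1)–(A3), and let $0<\varepsilon<1/2$. There is $C=C(\alpha,A)$ such that the following hold for all $b\ge C\log(1/\varepsilon)$, and for all $b\ge0$ if (A4) is also assumed.*

*(a) For suitable $n$, the deterministic algorithm, which queries only $F$, has an output $\hat u$ with $|\hat u/u(b)-1|\le\varepsilon$. Its cost is at most $C\varepsilon^{-1}\log^4(1/\varepsilon)$.*

*(b) For suitable $n$, the estimator (10) satisfies $E(\hat u/u(b)-1)^2\le\varepsilon^2$. Its cost on every run is at most $C\varepsilon^{-2/3}\log^4(1/\varepsilon)$.*

As usual, the median of $O(\log(1/\delta))$ independent runs of (b) has relative error at most $2\varepsilon$ with probability at least $1-\delta$. The proof uses one lemma for each step of the algorithm.

**Lemma 4** *Step 1 produces $O(n\log n)$ cells at cost $O(n\log n)$. In both versions $\eta\le C/n$ and $\psi$ is admissible. In the randomized version, $E\eta^2\le Cn^{-3}$.*

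**Proof.** Over a block of length $2^j$, $F$ increases by at most $2^{-j}w$. Over a cell bisected at depth $d$, it increases by more than $2^{d-j}w/n^2$. The number of bisections in the block is therefore at most

$$\sum_{d\ge0}\min(2^d,n^22^{-d})\le4n.$$

Each kept block has at most $5n$ cells, and there are $O(\log n)$ kept blocks.

On each cell, $\int|\psi-\varphi|\le w/n^2$. For a given block, let $\Delta$ be the largest absolute value of the integral of $\psi-\varphi$ from a point of the block to its right end. For a kept block, $\Delta\le5w/n$. In the randomized version, the integrals over whole cells are independent and centered. Doob's inequality, with one partial cell added, then gives

$$(E\Delta^2)^{1/2}\le2\sqrt{5n}\,w/n^2+w/n^2\le6wn^{-3/2}.$$

For a discarded block, $\Delta\le w$.

By (A1) and (2), the weights of all blocks sum to at most $C$. Those of the discarded blocks sum to at most $C2^{-L(\alpha-1)}\le Cn^{-2}$.

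For $y\ge b/4$, only positive blocks with $j\ge j_b$ contribute to $e(y)$. Since $B\le8\cdot2^{j_b}$, (1) and (2) show that their weights sum to at most $Cg(b)$. The discarded ones among them have $j>j_b+L$, so their weights sum to at most $Cn^{-2}g(b)$.

Summing over blocks, with Minkowski's inequality in the randomized case, proves both bounds on $\eta$. In particular, $\sup|e|\le1/(20A)$ for large $n$. The pointwise conditions for admissibility follow from the choice of $C_0$. ■

We tabulate the cumulative integrals of $\psi$. By binary search, evaluating $\psi$, evaluating the distribution function of $Q^+-Q^-$, or simulating one step then costs $O(\log n)$.

**Lemma 5** *Given $\psi$, the number $E\tilde\Pi$ can be computed at cost $O(n\log^4n)$, using only values of $F$.*

**Proof.** For $k=0,\dots,N$, we propagate the signed masses

$$E[D_k;\ J_k=i,\ \Lambda_k=\ell,\ \tilde Y_k=y,\ \tilde T>k],\qquad i\le r,\quad\ell\le L,$$

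starting from a unit mass at $(i,\ell,y)=(0,0,b)$. For $k\ge1$, $y$ is a multiple of $h_\ell$, and (8) places it in $[0,(3N+1)2^\ell B]$. Each pair $(i,\ell)$ therefore needs an array of length $O(Nn)$.

Fix the current phase and the next level $\ell$. There are two ways to reach that level. Mass already at level $\ell$ receives an increment in $(-2^\ell B,\infty)$, and mass at a lower level receives an increment in $(-2^\ell B,-2^{\ell-1}B]$.

In each case, first move the mass from $y$ to $[y]_\ell$, at total cost $O(LNn)$. Then convolve with the image under $x\mapsto[-x]_\ell$ of the increment law restricted to the relevant interval. In phase $r$ this law is $Q^+-Q^-$. In the other phases it is $F$, split at $-a$ to determine the next phase.

Increments above $(3N+3)2^\ell B$ always cause a crossing and can be combined into one atom. All required masses are those of intervals of the form $(x,x']$ or $(x,\infty)$, so they are given by distribution functions. The signed mass reaching negative positions is added to $E\tilde\Pi$ and removed.

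With the fast Fourier transform, forming and performing each convolution costs $O(Nn\log n)$. There are $N$ steps, $L+1$ levels and a bounded number of phases. The total is $O(NL(LNn+Nn\log n))=O(n\log^4n)$. ■

**Lemma 6** *Given an admissible $\psi$, we have $EZ^2\le Cn^{-2}g(b)^2$. If (A4) is assumed, or if $b\ge C\log n$, then also*

$$|E\tilde\Pi+EZ-E\Pi|\le Cn^{-2}g(b).\tag{11}$$

**Proof.** We begin with the second moment. If $Z\ne0$, the first $j$ increments sum to more than $b$, and $\xi_i>x_*$ is the largest of them. Thus $\xi_i>b/j$. If $\ell\ge1$, one of the other increments is at most $-2^{\ell-1}B$, so that $\xi_i>2^{\ell-1}B/j$. In either case,

$$1+\xi_i\ge2^\ell B/(2j).$$

On $(x_*,\infty)$ we have $|q|\le C\bar F$, by (5) and the assumptions on $f$. Using the monotonicity of $\bar F$, (1) and (2),

$$|q(\xi_i)|\le Cj^A\bar F(2^\ell B-1)\le Cj^A\frac{g(b)}{2^\ell B}.$$

Since $h_\ell=2^\ell B/n$ and $|\Phi_{ij}|\le2$, it follows that $|Z|\le Cj^{A+1}g(b)/(n\pi_{ij})$.

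Given $(i,j)$, a non-zero $Z$ also requires survival through the first $i-1$ steps and through steps $i+1,\dots,j$. This has probability at most $C\theta^j$. Therefore

$$EZ^2\le C\frac{g(b)^2}{n^2}\sum_{i\le j\le N}\frac{j^{2A+2}\theta^j}{\pi_{ij}}\le C\frac{g(b)^2}{n^2}.$$

Next we compute the mean. In the killed walk, a positive value of $\xi_i$ has level zero and leads to $J_i=0$. The law of the later steps thus depends neither on that value nor on $\sigma_i$. On $E_{ij}$ we have $\tilde T\ge T\ge i$, so both $\Pi'$ and $\tilde\Pi$ depend on $\sigma_i$ only through a factor $\sigma_i$.

We may consequently compute $E\Phi_{ij}$ by setting $\sigma_i=1$ and integrating $\xi_i$ over $(x_*,\infty)$ against the signed density $q$, with the other steps distributed as in Step 3. By (9), the integrand vanishes unless $\ell\le L$ and $\xi_i\in(b-R,\ b-R+2jh_\ell]$. Hence

$$EZ=\sum_{i\le j\le N}E\Phi_{ij}=E\Big[\Pi'-\tilde\Pi;\ T\le N,\ \max_{k\le T}\xi_k>x_*\Big].$$

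If $x_*=0$, this equals $E(\Pi'-\tilde\Pi)$. If $x_*=A$, the omitted paths satisfy $\zeta>T>b/A$ and contribute at most $C\theta^{b/A}$. Since $g(b)\ge cB^{-A}$, that is at most $Cn^{-2}g(b)$ when $b\ge C\log n$.

It remains to compare $\Pi'$ with $\Pi$. By (7) and the choice of $N$,

$$P(N<T<\infty)\le Cn^{-2}g(b).$$

If $T=j$ and $\Lambda_j>L$, one of the first $j$ increments is at most $-2^LB$, so another exceeds $2^LB/j$. By (4) and (2),

$$P(T<\infty,\ \Lambda_T>L)\le Cg(2^LB)\le Cn^{-2}g(b).$$

Thus $E|\Pi-\Pi'|\le Cn^{-2}g(b)$, which proves (11). ■

**Proof of Theorem 1.** By Lemmas 3 and 6, conditionally on $\psi$,

$$|E\tilde\Pi+EZ-u(b)|\le C(\eta+n^{-2})g(b).\tag{12}$$

Since $|EZ|\le Cg(b)/n$ and $\eta\le C/n$, we have $|E\tilde\Pi-u(b)|\le Cg(b)/n$.

The estimator (10) has conditional bias bounded by (12), and conditional variance at most $Cn^{-3}g(b)^2$. Averaging over $\psi$ and using Lemma 4 gives

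$$E(\hat u-u(b))^2\le Cn^{-3}g(b)^2.$$

Lemma 1 converts both estimates into relative errors.

Each copy of $Z$ costs $O(N\log n)$. By Lemmas 4 and 5, either algorithm therefore costs $O(n\log^4n)$. Take $n=\lceil C/\varepsilon\rceil$ in (a) and $n=\lceil C\varepsilon^{-2/3}\rceil$ in (b). ■

## 6 Quantifying the Error of Any Algorithm

We now show that neither exponent can be lowered, even for deterministic arrivals. Given $\alpha>1$, fix a Lipschitz probability density $f_0$ on the line with the following properties: it vanishes on $(-\infty,-1]$, is positive elsewhere, equals $c_0(1+x)^{-\alpha-1}$ for $x\ge0$, and has mean at most $-0.99$.

Let $\mathcal P$ consist of the laws whose densities satisfy $|f-f_0|\le f_0/200$ and agree with $f_0$ outside a bounded set. These laws have the form in Example 1, with $W=1$. They satisfy (A1)–(A4) with a common $A$, and each has $\mu\ge0.98$. Constants in this section may also depend on $f_0$.

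**Theorem 2** *There is $c>0$ with the following properties. Let $b\ge0$, and consider an algorithm that estimates $u(b)$ with relative error at most $\varepsilon$ for every $F\in\mathcal P$. A randomized algorithm need only succeed with probability $3/4$.*

*(a) Suppose $\varepsilon<c$. For some $F\in\mathcal P$, a deterministic algorithm makes at least $c\varepsilon^{-1}$ queries, and a randomized one makes at least $c\varepsilon^{-2/3}$ in expectation.*

*(b) If values of $\bar F_I$ may also be queried, statement (a) holds with $\varepsilon$ replaced throughout by $(1+b)^2\varepsilon$.*

Part (b) covers algorithms that, like path-sampling, have access to the asymptotic approximation $\bar F_I/\mu$. Indeed, $\mu=1-\bar F_I(-1)$ on $\mathcal P$.

Under $F$, define the measures

$$U(dx)=\sum_{k\ge0}P(S_k\in dx),\qquad G(dx)=\sum_{k\ge0}P(S_k\in dx,\ \tau>k).$$

Primes will refer to a second law $F'$, and $\|\cdot\|$ denotes the total variation norm.

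**Lemma 7** *For $F,F'\in\mathcal P$,*

$$u'(b)-u(b)=\int(\bar F'-\bar F)(b-x)\,\Gamma(dx),\tag{13}$$

*where $\Gamma$ is a positive measure with $\Gamma(dx)\ge c\,dx$ on $(-\infty,0)$. Moreover,*

$$\Gamma=(p\delta_0+\nu)*U,$$

*where $0.98\le p\le1$ and $\nu$ is a signed measure on $(0,\infty)$ with $\|\nu\|\le0.04$. Finally, $\sup_xU([x,x+1])\le C$.*

**Proof.** The first time $k\ge1$ with $S_k\le0$ has mean $1/P(M=0)$ (Asmussen (2003), Section VIII.2). The position at that time is at least $-1$, so Wald's identity gives $P(M=0)\ge\mu\ge0.98$.

From any point of a unit interval, with probability at least $c$ the walk takes three steps below $-1/2$ and never afterwards exceeds the position reached. It then never returns to the interval. This proves the bound on $U$.

For $y\ge0$, we have $u'(y)-Eu'(y-X)=E(\bar F'-\bar F)(y-M')$. Apply this at $y=b-S_j$, sum over $j<k\wedge\tau$, and take expectations. As $k\to\infty$, $Eu'(b-S_{k\wedge\tau})\to u(b)$. The sum converges absolutely, by the bound on $U$ and because $\bar F'-\bar F$ has compact support. This gives (13) with $\Gamma=G*m'$, where $m'$ is the law of $M'$.

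On $\{M=0\}$, the walk visits every closed unit interval in $(-\infty,0]$. Since $f\ge c$ on $[1,2]$, it follows that, for $x<0$,

$$G(dx)\ge c\,G([x-2,x-1])\,dx\ge c\,dx.$$

Also $\Gamma\ge0.98\,G$, which gives the lower bound on $\Gamma$.

Let $H(dx)=P(S_\tau\in dx,\ \tau<\infty)$. The strong Markov property gives $G=(\delta_0-H)*U$. We may thus take $p=P(M'=0)$ and $\nu=m'|_{(0,\infty)}-H*m'$. Each of the two terms of $\nu$ has mass at most $0.02$. ■

**Proof of Theorem 2.** Write $\varepsilon_*=\varepsilon$ in (a) and $\varepsilon_*=B^2\varepsilon$ in (b). For each $n$ larger than a constant, we construct laws $F_\omega\in\mathcal P$, indexed by $\omega\in\{0,1\}^n$, and a number $d>0$ with two properties.

1. The answer to any query depends on at most one bit of $\omega$, whose index is determined by the query.
2. Changing any bit from $0$ to $1$ increases $u(b)$ by at least $d$, whatever the other bits are.

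Let $\beta=\frac1{200}\min_{[-3/4,-1/4]}f_0$. Put $\gamma=c_1f_0(2B)$, where the constant $c_1$ is small enough that $2\pi\gamma\le\min(\beta,f_0(2B)/200)$ for all $b$.

*Construction for (a).* Divide $[B,2B)$ into $n$ cells of length $h=B/n$. On the $k$th cell, with left endpoint $y_k$, let

$$\Delta_k(y)=\gamma h\sin\big(\pi(y-y_k)/h\big),$$

and let $\Delta_k=0$ elsewhere. Define $\bar F_\omega$ by adding $\sum_k\omega_k\Delta_k$ to the tail function of $f_0$.

The values of $F_\omega$ at the cell endpoints do not depend on $\omega$, so property 1 holds for $F$, $f$ and $F^{-1}$. Lemma 7 gives property 2 with $d=c\gamma h^2\ge cB^{1-\alpha}n^{-2}$.

*Construction for (b).* The perturbations must now integrate to zero, so that $\bar F_I$ does not reveal them. We make them affect $u(b)$ by placing a matching oscillation in the negative part of the density.

Divide $[b+\frac14,b+\frac34)$ into $n$ cells of length $h=1/(2n)$. Define

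$$\Delta_k(y)=\gamma h\sin\frac{2\pi(y-b-1/4)}h\ \text{ on the $k$th cell},\qquad\rho_0(x)=\beta\sin\frac{2\pi(-x-1/4)}h\ \text{ on }[-\tfrac34,-\tfrac14],$$

both being zero elsewhere. Define $\bar F_\omega$ by adding $\sum_k\omega_k\Delta_k$ to the tail function of $f_0+\rho_0$. Since $\int\Delta_k=0$, property 1 now holds for $\bar F_I$ as well.

To verify property 2, let $F=F_\omega$ with $\omega_k=0$, and let $F'$ be obtained by changing that bit. The function $\rho=f-f_0$ satisfies $|\rho|\le\beta$ and $\int|\rho|\le1/200$. Consequently,

$$U_\rho:=\sum_{j\ge0}\rho^{*j}=\delta_0+\rho+\rho_2,\qquad|\rho_2|\le\beta/199.$$

Iterating $U=\delta_0+f_0*U+\rho*U$, and using the bound on $U$ in Lemma 7, gives

$$U=U_\rho+U_\rho*f_0*U.$$

The Lipschitz constants of $f_0$ on the intervals $[j,j+2]$, $j\in\mathbb Z$, are summable. The same bound on $U$ thus shows that $f_0*U$ is bounded and $C$-Lipschitz.

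The measure $p\delta_0+\nu$ has no mass on $(-1,0)$, and $\rho=\rho_0$ there. On that interval, the density of $\Gamma$ is therefore

$$p\rho_0+\big[\nu*\rho+(p\delta_0+\nu)*\rho_2\big]+\lambda,$$

where $\lambda$ is $C$-Lipschitz. The bracket is at most $0.04\beta+1.04\beta/199\le0.05\beta$ in absolute value. Integrating against $\Delta_k(b-x)$, and using $\int\Delta_k=0$ for the term $\lambda$, we obtain

$$u'(b)-u(b)\ge0.49\beta\gamma h^2-0.05\beta\gamma h^2-C\gamma h^3.$$

For large $n$, property 2 holds with $d=\beta\gamma h^2/4\ge cB^{-1-\alpha}n^{-2}$.

*Counting queries.* By Lemma 3, $u(b)\le CB^{1-\alpha}$ on $\mathcal P$. In both constructions, a successful estimate thus has absolute error at most

$$z=C\varepsilon_*n^2d.$$

We can only help the algorithm by revealing the relevant bit at each query.

Suppose a deterministic algorithm stops after at most $n/2$ queries. Setting all unseen bits to $0$, or all to $1$, gives the same output and two values of $u(b)$ at least $nd/2$ apart. Hence $z\ge nd/4$. This fails for $n=\lfloor c/\varepsilon_*\rfloor$ with $c$ small.

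For a randomized algorithm, choose $\omega$ uniformly. Condition on the algorithm's randomness and on the bits seen in a run with at most $n/2$ queries. The $k\ge n/2$ unseen bits are still uniform. By property 2, the assignments for which the output succeeds contain no chain, in the coordinatewise order, with more than $2z/d+1$ elements.

Erdős (1945) proved that a subset of $\{0,1\}^k$ containing no chain of $j+1$ elements has size at most the sum of the $j$ largest binomial coefficients $\binom ki$. Each of these is at most $2^k/\sqrt k$. The conditional probability of success is therefore at most

$$\frac{2z/d+1}{\sqrt{n/2}},$$

which is below $1/4$ if $z\le d\sqrt n/16$ and $n\ge400$. These conditions hold for $n=\lfloor c\varepsilon_*^{-2/3}\rfloor$, with $c$ small, once $\varepsilon_*$ is small enough.

To succeed with probability $3/4$, the algorithm must then make more than $n/2$ queries with probability at least $1/2$. Its expected number of queries is at least $n/4$ for some $\omega$. ■

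Theorems 1 and 2 determine the worst-case complexity up to the factor $\log^4(1/\varepsilon)$. When $\bar F_I$ is available, the two bounds match in this sense only for fixed $b$, and we have not determined the joint dependence on $b$ and $\varepsilon$. The lower bounds use oscillating densities, so they leave room for faster methods on smooth families such as the Pareto laws. Finally, our constants are conservative and our cost model assumes exact arithmetic. We have not tested the algorithms numerically.
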